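\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PL}{\ensuremath{\mathcal{PL}}}
\newcommand{\PLSO}{\ensuremath{\mathcal{PLSO}}}
\newcommand{\SRIQ}{\ensuremath{\mathcal{SRIQ}}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\STS}{\mathsf{STS}}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\func}{\mathsf{func}}
\newcommand{\Self}{\mathsf{Self}}
\newcommand{\true}{\mathtt{true}}
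\newcommand{\false}{\mathtt{false}}

\title{Halving the Interval Exponent in \PL\ Compliance Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the OWL2 fragment \PL, checking a data usage policy for compliance amounts to answering a subsumption query $q$ over a knowledge base $\K$. Bonatti et al.\ gave the time bound $O(|q|^{c+1}+|q|^2|\K|)$ for queries with at most $c$ interval constraints in each disjunct of the left-hand side. Their reasoner may consult an oracle for a Horn-\SRIQ\ vocabulary that shares no roles with $\K$ and $q$.
For every fixed $c\geq 2$, and with the same oracle, we lower the bound to $O(|q|^{c/2+1}\log^{c^2}|q|+|q|^2|\K|)$. Singleton intervals need not be counted in $c$. Under the $k$-Orthogonal Vectors conjecture, the new exponent is optimal for even $c$ and within $1/2$ of optimal for odd $c$.
With an oracle for ABox entailment, the bound extends to vocabularies that share roles, provided that those roles lie in a hierarchy of role names that involves no inverses, chains or self restrictions. Under the same conjecture, one axiom violating this condition, or one nominal, can force an exponent of at least $c$.
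\end{abstract}

\section{Introduction}

Under the European General Data Protection Regulation (GDPR), an organization that processes personal data on the basis of consent must keep each operation within what the data subject has agreed to. Such checks are too frequent to be made by hand. The policy logic \PL, developed in the project SPECIAL \cite{B18,BIPSS}, automates them. The organization's policy is a concept $C$, the consent is a concept $D$, and compliance is the subsumption $q=(C\sqsubseteq D)$. Both sides are unions of \emph{simple} concepts. Their terms are defined in a knowledge base $\K$ and, possibly, in an external vocabulary $\O$ that is accessed as an oracle.

Quantities such as retention periods are expressed by interval constraints $\exists f.[l,u]$, which make subsumption co$\mathsf{NP}$-complete. The main result of Bonatti, Ioffredo, Petrova, Sauro and Siahaan \cite[Lemma~5.15 and Theorem~5.17]{BIPSS} is that the problem is tractable when each disjunct of $C$ has at most $c$ such constraints. Their time bound is
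\begin{equation}\label{old}
O(|q|^{c+1}+|q|^2\cdot|\K|),
\end{equation}
for vocabularies in Horn-\SRIQ\ that share only concept names with $\K$ and $q$.

The exponent arises because their reasoner cuts every interval of $C$ at the endpoints found in $D$ and examines all combinations of the pieces. The effect is visible in their experiments. On large policies, a general purpose reasoner overtakes the basic implementation at three constraints per disjunct, and the optimized one at eight. Later work adds expressive power to \PL\ \cite{BPS19,BS21,BS22} and evaluates the use of oracles \cite{BIPS}. As far as we know, the exponent in (\ref{old}) has not been improved. Shared roles are left as an open topic in \cite{BIPSS}.

This paper addresses both issues. After the preliminaries, the results are presented as follows.
\begin{itemize}
\item Section~\ref{sec:enc} translates a subsumption query into the question whether some Boolean formulas over intervals cover a box. The formulas are \emph{decomposable}: the arguments of a disjunction never share a variable.

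\item Section~\ref{sec:reasoning} solves this covering problem by extending Chan's algorithms for Klee's measure problem \cite{Chan13,Chan23} to decomposable formulas of any depth. Our main result (Theorem~\ref{thm:main}) replaces (\ref{old}), for every fixed $c\geq2$, with
\begin{equation}\label{new}
O(|q|^{c/2+1}\log^{c^2}|q|+|q|^2\cdot|\K|).
\end{equation}
The oracle is unchanged, and singleton intervals are no longer counted in $c$. Under the $k$-Orthogonal Vectors conjecture, the exponent cannot go below $\lfloor c/2\rfloor+1$, even if $\K$ and $\O$ are empty (Theorem~\ref{thm:lower}). For $c=1$, the case of SPECIAL's own policies, we claim no speed-up.

\item Section~\ref{sec:shared} proves (\ref{new}) for vocabularies that share roles with the policies, using an oracle for ABox entailment (Theorem~\ref{thm:shared}). The shared roles must lie in a hierarchy of role names that involves no inverses, chains or self restrictions. Otherwise they may occur freely in Horn-\SRIQ\ axioms, also inverted or under number restrictions. Under the same conjecture, none of the three exclusions can be dropped, and nominals cannot be admitted (Theorem~\ref{thm:limits}).
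\end{itemize}
Section~\ref{sec:conclusions} lists the questions that remain open. Earlier work is discussed next to the results it bears on.

\section{Preliminaries on \PL}
\label{sec:prelim}

We use the standard semantics of description logics \cite{Handbook}, without the unique name assumption. The size $|X|$ of an expression is its number of symbols. In time bounds, every size is taken to be at least~2. Algorithms run on a RAM that compares and increments interval endpoints in constant time. As in \cite{BIPSS}, an oracle query costs one step. Constants hidden by $O(\cdot)$ may depend on $c$.

\subsection{The policy logic and its oracles}

Let $A$ range over concept names, $R$ over role names, and $f$ over concrete properties, which relate individuals to natural numbers. \emph{Simple \PL\ concepts} are generated by
\[
C ::= A \mid \bot \mid \exists f.[l,u] \mid \exists R.C \mid C\sqcap C .
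\]
An individual belongs to $\exists f.[l,u]$ if at least one of its $f$-values lies in the integer interval $[l,u]$. A \emph{query} is an inclusion $C\sqsubseteq D$ between unions of simple concepts. Throughout, $D=D_1\sqcup\dots\sqcup D_h$. A \emph{\PL\ knowledge base} consists of axioms $\func(R)$, $\func(f)$, $\mathsf{range}(R,A)$, $A\sqsubseteq A'$ and $\mathsf{disj}(A,A')$.

\begin{definition}[Dimension]
The \emph{dimension} of a simple concept is the number of its occurrences of constraints $\exists f.[l,u]$ with $l<u$. The dimension of a query $C\sqsubseteq D$ is the largest dimension of a disjunct of $C$.
\end{definition}

The \emph{tree} of a simple concept $C$ has a root $r$ and one further node for each occurrence of a restriction $\exists R.C'$. Each node $v$ stands for a subconcept $C_v$. Here $C_r=C$, and each conjunct $\exists R.C'$ of $C_v$ yields an $R$-child $w$ of $v$ with $C_w=C'$.

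Horn-\SRIQ\ knowledge bases are assumed to be in the normal form of \cite{ORS11,BIPSS}. In this paragraph, roles may be names or inverses of names. The axioms are assertions $A(a)$ and $R(a,b)$, role disjointness axioms, a regular set of role inclusions $R_1\circ\dots\circ R_k\sqsubseteq R$, and concept inclusions
\begin{gather*}
Z_1\sqcap Z_2\sqsubseteq Z',\qquad \exists R.Z\sqsubseteq Z',\qquad Z\sqsubseteq\forall R.Z',\\
Z\sqsubseteq\exists R.Z',\qquad Z\sqsubseteq(\leq 1\,S.Z'),\qquad Z\sqsubseteq(\geq k\,S.Z').
\end{gather*}
Each of $Z,Z_1,Z_2,Z'$ is a concept name, $\top$, $\bot$, or of the form $\exists S.\Self$. The roles in number restrictions, self restrictions and disjointness axioms must be \emph{simple} \cite{HKS06}. We need only two facts about simplicity: it is invariant under inversion, and a role inclusion with a simple right-hand side has a single simple role on its left. Concrete properties do not occur in Horn-\SRIQ.

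The class \PLSO\ of \cite{BIPSS} consists of the triples $\langle\K,\O,q\rangle$ where $\K$ is a \PL\ knowledge base, $q$ is a query, and $\O$ is a Horn-\SRIQ\ knowledge base sharing only concept names with $\K$ and $q$. The task is to decide whether $\K\cup\O\models q$. Let $\O^+_\K$ be $\O$ together with the inclusions and disjointness axioms of $\K$. The \emph{atomic oracle} tells whether $\O^+_\K\models A_1\sqcap\dots\sqcap A_k\sqsubseteq A$, where the $A_i$ are concept names and $A$ is a concept name or $\bot$. An empty intersection is read as $\top$.

\subsection{Normalization and structural subsumption}

The normalization rules of \cite{BIPSS} merge sibling restrictions on a functional role, intersect sibling constraints on a functional concrete property, insert ranges, and rewrite contradictions to $\bot$. They increase neither the dimension nor the number of nodes and constraints. Whether a rule applies depends on the intervals only through their emptiness. A concept is \emph{normalized} if no rule applies to it.

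For simple concepts $C\neq\bot$ and $E$, the structural test $\STS(C,E)$ holds in exactly the following cases:
\begin{itemize}
\item $E$ is a concept name, and $\O_\K^+$ entails that it subsumes the intersection of the concept names that are conjuncts of $C$;
\item $E=\exists f.J$, and $C$ has a conjunct $\exists f.I$ with $I\subseteq J$;
\item $E=\exists R.E'$, and $C$ has a conjunct $\exists R.C'$ with $\STS(C',E')$;
\item $E=E_1\sqcap E_2$, and both $\STS(C,E_1)$ and $\STS(C,E_2)$ hold.
\end{itemize}
We rely on the following facts from \cite{BIPSS} (Theorem~5.6, Proposition~5.7, Lemmas~5.11--5.13, and the proof of Lemma~5.15).

\begin{proposition}\label{prop:known}
Let $\langle\K,\O,C\sqsubseteq D\rangle\in\PLSO$.
\begin{enumerate}
\item With the atomic oracle, the disjuncts of $C$ can be normalized in total time $O(|C|^2|\K|)$, preserving equivalence w.r.t.\ $\K\cup\O$. A normalized simple concept other than $\bot$ contains no empty interval.
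\item Suppose that $C\neq\bot$ is simple and normalized, and that all its intervals are singletons. Then $\K\cup\O\models C\sqsubseteq D$ iff $\STS(C,D_j)$ holds for some $j$.
\end{enumerate}
\end{proposition}

\subsection{The hardness assumption}

An instance of \emph{$k$-Orthogonal Vectors} ($k$-OV) consists of $k$ lists of $N$ vectors from $\{0,1\}^d$. It asks for one vector from each list such that, in every coordinate, some chosen vector is~0. Such a choice is called \emph{orthogonal}. The \emph{$k$-OV conjecture} says that for all $k\geq2$ and $\varepsilon>0$, $k$-OV cannot be solved in time $N^{k-\varepsilon}d^{O(1)}$.

By the reduction of Williams \cite{Wil05}, the conjecture holds if there is no $\varepsilon>0$ such that CNF formulas with $\nu$ variables and $\mu$ clauses of \emph{unbounded} width can be tested for satisfiability in time $2^{(1-\varepsilon)\nu}\mu^{O(1)}$. This hypothesis is left open by the subexponential algorithms for bounded width announced in 2026 \cite[Section~1.2]{MIT26}. We assume neither the Exponential Time Hypothesis nor its strong form. Our upper bounds are unconditional.

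\section{Geometric Encoding of Subsumption Queries}
\label{sec:enc}

An instance of a simple concept $C$ supplies one value for each of its interval constraints. We treat these values as variables and describe by a formula the choices that make $D_j$ true.

\begin{definition}[Decomposable formulas]
An \emph{interval formula} is a rooted tree whose leaves are Boolean constants or \emph{tests} $x_i\in I$, where $I$ is an integer interval. Its inner nodes, called \emph{gates}, are labelled with $\land$ or $\lor$. Its size is its number of nodes. It is \emph{decomposable} if no variable occurs under two different children of an $\lor$-gate.

A \emph{cell} is a product of nonempty integer intervals. A list of formulas \emph{covers} a set of points if each point satisfies at least one of the formulas.
\end{definition}

The children of an $\land$-gate may share variables, and so may the members of a list.

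Call a formula \emph{tidy} if it is a constant, or else it has no constants, every gate has at least two children, and gate labels alternate along each branch. A formula can be tidied in linear time by propagating constants, bypassing unary gates, and merging each gate into a parent with the same label. This preserves decomposability and creates no tests. The root of a formula has depth~0.

\begin{lemma}\label{lem:depth}
In a tidy decomposable formula over $c$ variables, every gate has depth at most $2c-2$.
\end{lemma}
\begin{proof}
Each child of an $\lor$-gate mentions at least one variable, and strictly fewer variables than the gate. So a branch has at most $c-1$ $\lor$-gates. By alternation, it has at most $c$ $\land$-gates.
\end{proof}

The next definition isolates the information about $C$ from which the formulas are built. It will be used again for shared roles.

\begin{definition}[Skeletons]
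A \emph{skeleton} for $D$ is a finite tree, with root $r$, whose edges are labelled with sets of role names. Each node $v$ carries a set $\Lambda(v)$ of interval-free subconcepts of the $D_j$, and a list of \emph{slots}. A slot $s$ has a concrete property $f_s$, a nonempty interval $I_s$, and its own variable $x_s$.

For a node $v$ and a subconcept $E$ of some $D_j$, define $\varphi(v,E)$ as follows. If $E$ is interval-free, then $\varphi(v,E)$ is the truth value of $E\in\Lambda(v)$. Otherwise,
\begin{align*}
\varphi(v,\exists f.J)&=\textstyle\bigvee\{\,x_s\in J \mid s\text{ is a slot of $v$ with }f_s=f\,\},\\
\varphi(v,\exists R.E')&=\textstyle\bigvee\{\,\varphi(w,E')\mid w\text{ is a child of $v$ and $R$ labels }(v,w)\,\},\\
\varphi(v,E_1\sqcap E_2)&=\varphi(v,E_1)\land\varphi(v,E_2),
\end{align*}
where an empty disjunction is $\false$. The skeleton is \emph{covered} if the formulas $\varphi(r,D_1),\dots,\varphi(r,D_h)$ cover $\prod_s I_s$.
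\end{definition}

\begin{example}
Suppose that a process keeps two copies of a record, each for up to 36 months:
\[
C=\exists\mathsf{copy}.(\mathsf{Main}\sqcap\exists\mathsf{months}.[1,36])\sqcap\exists\mathsf{copy}.(\mathsf{Backup}\sqcap\exists\mathsf{months}.[1,36]).
\]
Let $D_1=\exists\mathsf{copy}.\exists\mathsf{months}.[0,6]\sqcap\exists\mathsf{copy}.\exists\mathsf{months}.[24,60]$. With the tree of $C$ as skeleton, $\varphi(r,D_1)$ is
\[
(x_1\in[0,6]\lor x_2\in[0,6])\land(x_1\in[24,60]\lor x_2\in[24,60]).
\]
This formula is decomposable, but it does not define a box.
\end{example}

\begin{lemma}\label{lem:size}
Suppose that a skeleton has $a$ nodes and slots in total, and that at most $c$ slots have $|I_s|>1$. In time $O(a|D|)$ one can compute a $c$-dimensional cell $B$ and decomposable formulas of total size $O(|D|)$ that cover $B$ iff the skeleton is covered.
\end{lemma}
\begin{proof}
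The formula $\varphi(v,E)$ mentions only slots in the subtree of $v$. Every disjunction ranges over distinct slots or over distinct children of a node. So the formulas are decomposable.

Now regard $E$ as an occurrence in $D$. If $E$ is an argument of an intersection $E'$, then the pair $(v,E)$ can be generated only by $(v,E')$. If $E$ is the filler of $E'=\exists R.E$, it can be generated only by $(v',E')$, where $v'$ is the parent of $v$. Hence each pair is generated at most once. It follows that the formulas are built in time $O(a|D|)$, and that each variable occurs in at most $|D|$ tests.

Evaluate the tests on singleton slots and tidy the formulas. At most $c|D|$ tests remain, and a tidy formula has no more gates than tests. Let $B$ be the product of the non-singleton intervals $I_s$, padded with unused variables if there are fewer than $c$.
\end{proof}

\begin{lemma}\label{lem:plso}
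Let $\langle\K,\O,C\sqsubseteq D\rangle\in\PLSO$, where $C\neq\bot$ is simple and normalized and has $a$ nodes and constraints in total. With the atomic oracle, one can build in time $O(a|D|)$ a skeleton that is covered iff $\K\cup\O\models C\sqsubseteq D$. Its nodes and slots are the nodes and constraints of $C$.
\end{lemma}
\begin{proof}
Take the tree of $C$ and label the edge to each $R$-child with $\{R\}$. Give $v$ one slot for each constraint that is a conjunct of $C_v$. Let $\Lambda(v)$ consist of the interval-free $E$ with $\STS(C_v,E)$. These sets are computed bottom-up, with $O(a)$ steps for each $E$.

For $x\in\prod_sI_s$, let $C[x]$ result from $C$ by replacing each $I_s$ with $[x_s,x_s]$. Since $\sqcap$ and $\exists R$ distribute over unions, $C$ is equivalent to $\bigsqcup_xC[x]$. Each $C[x]$ is normalized. By Proposition~\ref{prop:known}, $\K\cup\O\models C\sqsubseteq D$ iff for every $x$ there is a $j$ with $\STS(C[x],D_j)$.

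It remains to see that $\STS(C_v[x],E)$ holds iff $x$ satisfies $\varphi(v,E)$. For interval-free $E$, this holds because $\STS$ does not inspect any interval. For the other $E$, it follows by induction, since the three clauses for $\varphi$ are the corresponding clauses for $\STS$.
\end{proof}

\subsection{Related covering problems}

If all roles and concrete properties are functional, each $\varphi(r,D_j)$ defines a box. Deciding whether $n$ boxes cover a $c$-dimensional cell is a special case of Klee's measure problem. Overmars and Yap \cite{OY91} solved it in time $O(n^{c/2}\log n)$, and Chan \cite{Chan13} removed the logarithm for $c\geq3$.

The closest earlier result is Chan's generalization to colored orthants \cite{Chan23}, which takes time $O(n^{c/2}\log^{c/2}n)$. In our terms, it handles decomposable formulas with two levels, namely conjunctions of disjunctions of tests. Nested existential restrictions produce deeper formulas, and flattening them is too expensive. For example, a disjunction of $c/2$ staircases with $n$ steps, over disjoint pairs of variables, needs on the order of $n^{c/2}$ clauses.

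Our algorithm takes from \cite{Chan13} the cuts at weighted medians and the removal of slabs. From \cite{Chan23} it takes the idea of discounting, by a logarithmic factor, the objects created during the recursion. We apply such a discount at every level of a formula. Decomposability is the dual of Darwiche's notion \cite{Dar01}, which constrains conjunctions.

\section{Reasoning in Bounded Dimension}
\label{sec:reasoning}

We begin with the lower bound, which tells which exponent to aim for. Selecting one item by two coordinates that bound it from opposite sides is a known device in geometric reductions; see \cite{DT26} for a recent use. Here the two coordinates are two values of one concrete property.

\begin{theorem}\label{thm:lower}
Assume the $k$-OV conjecture. Let $c\geq2$ and $\varepsilon>0$. The validity of queries $q$ with at most $c$ interval constraints in each left-hand disjunct cannot be decided in time $O(|q|^{\lfloor c/2\rfloor+1-\varepsilon})$. For $c\geq4$ and simple left-hand sides, it cannot be decided in time $O(|q|^{\lfloor c/2\rfloor-\varepsilon})$. Both statements hold for role-free queries and $\K=\O=\emptyset$.
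\end{theorem}
\begin{proof}
Let $k=\lfloor c/2\rfloor$. Take an instance of $(k+1)$-OV with $N\geq2$, whose $i$-th list is $\mathbf a_{i,1},\dots,\mathbf a_{i,N}$ for $0\leq i\leq k$. Use concept names $A_1,\dots,A_d$ and concrete properties $f_1,\dots,f_k$, and define
\begin{align*}
C_z&=\bigsqcap_{t:\,\mathbf a_{0,z}[t]=1}A_t\ \sqcap\ \bigsqcap_{i=1}^k\big(\exists f_i.[1,N]\sqcap\exists f_i.[N+1,2N]\big) &&(1\leq z\leq N),\\
E_{i,z}&=\exists f_i.[z+1,N+z-1] &&(1\leq z\leq N),\\
H_{i,z}&=\exists f_i.[1,z]\sqcap\exists f_i.[N+z+1,2N] &&(1\leq z<N).
\end{align*}
For each coordinate $t$, let
\begin{equation}\label{Dt}
D_t=A_t\sqcap\bigsqcap\{E_{i,z}\mid i\geq1,\ \mathbf a_{i,z}[t]=0\}.
\end{equation}
Let $C$ be the union of all $C_z$, and $D$ the union of all $D_t$ and all $H_{i,z}$. The query has size $O(Nd)$. We claim that it is invalid iff there is an orthogonal choice.

Suppose that $\mathbf a_{0,z_0},\dots,\mathbf a_{k,z_k}$ is orthogonal. Consider an individual whose $f_i$-values are exactly $z_i$ and $N+z_i$, and which belongs to $A_t$ iff $\mathbf a_{0,z_0}[t]=1$. It belongs to $C_{z_0}$. It belongs to no $H_{i,z}$, as that would require $z_i\leq z<z_i$. It belongs to no $E_{i,z_i}$ either. By orthogonality, it therefore violates a conjunct of every $D_t$.

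Conversely, suppose that $e$ belongs to some $C_{z_0}$ but not to $D$. For each $i\geq1$, it has $f_i$-values $z_i$ and $N+y_i$ with $z_i,y_i\in[1,N]$. We have $y_i\leq z_i$, since otherwise $e$ would belong to $H_{i,z_i}$. Thus $e$ belongs to $E_{i,z}$ for all $z\neq z_i$: the witness is $z_i$ if $z<z_i$, and $N+y_i$ if $z>z_i$. So a conjunct of $D_t$ violated by $e$ is either $A_t$, in which case $\mathbf a_{0,z_0}[t]=0$, or some $E_{i,z_i}$, in which case $\mathbf a_{i,z_i}[t]=0$. Hence the choice $z_0,\dots,z_k$ is orthogonal.

An algorithm with running time $O(|q|^{k+1-\varepsilon})$ would thus solve $(k+1)$-OV in time $N^{k+1-\varepsilon}d^{O(1)}$. For the second statement, let list~0 consist of the all-ones vector alone. Then $C$ is simple, and the reduction is from $k$-OV.
\end{proof}

We turn to the algorithm. Fix $c\geq2$, and let the input be a cell and a list of tidy decomposable formulas of total size $n$. The algorithm recursively cuts the cell and simplifies the formulas in each part.

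The \emph{walls} of a test $x_i\in[l,u]$ are the numbers $l-\frac12$ and $u+\frac12$. Such a wall $p$ is \emph{active} in the cell $B=\prod_j[a_j,b_j]$ if $a_i<p<b_i$. A test that is not constant on $B$ has an active wall.

A \emph{state} is a triple $\sigma=(B,X,\F)$. Here $B$ is a cell, $X=X_1\times\dots\times X_c\subseteq B$ is given by lists of the elements of the $X_i$, and $\F$ is a list of decomposable formulas. The state asks whether $\F$ covers $X$. Its size is the size of $\F$ plus $\sum_i|X_i|$. In the initial state, $X_i$ consists of $a_i$ and the numbers $p+\frac12$, for all active walls $p$ of tests on $x_i$. This state has size $O(n)$, and $\F$ covers $X$ iff it covers $B$.

\begin{definition}[Reduction]\label{def:reduce}
To \emph{reduce} $(B,X,\F)$, first process the gates bottom-up, applying to each gate $g$ the following steps.
\begin{enumerate}
\item If $g$ is an $\land$-gate, combine its test children on the same variable into one test, by intersecting their intervals.
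\item Replace each test child that is constant on $B$ with its truth value.
\item If some child is the absorbing constant of $g$ ($\false$ for $\land$, $\true$ for $\lor$), replace the whole subtree of $g$ with that constant. Otherwise delete the constant children and go to step~4.
\item If $g$ has no children, replace it with its neutral constant. If its only child is a test, replace it with that test.
\end{enumerate}
Then process the list as a whole.
\begin{enumerate}\setcounter{enumi}{4}
\item Delete the formulas $\false$. For each formula that is a single test $x_i\in I$, delete it and replace $X_i$ with $X_i\setminus I$.
\item If some formula is $\true$ or some $X_i$ is empty, answer $\true$. Otherwise, if no formula is left, answer $\false$.
\item The walls of the remaining tests on $x_i$ divide $X_i$ into groups of consecutive elements. Keep one element of each nonempty group.
\end{enumerate}
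If step~6 gives no answer, the resulting state is called \emph{reduced}.
\end{definition}

Steps 1--4 preserve decomposability and the values of the formulas on $B$. Step~5 discards only covered points. Step~7 discards only values that no test can distinguish from a retained one. So reduction preserves the answer to the state. It takes time $O(s\log s)$ on a state of size $s$.

A gate whose only child is another gate is \emph{not} bypassed. Consequently, a gate that survives a reduction keeps all its ancestors, and hence its depth. A \emph{bottom gate} is a gate that has no gate among its children.

\begin{lemma}\label{lem:reduced}
In a reduced state, the test children of each gate concern distinct variables and are not constant on the cell. Every bottom gate has at least two of them. If there are $\beta$ bottom gates, then $\beta\geq1$ and the state has size $O(\beta)$.
\end{lemma}
\begin{proof}
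The variables are distinct by step~1 for $\land$-gates, and by decomposability for $\lor$-gates. The other claims on children follow from steps 2--4. By steps 5 and~6, there is at least one formula, and every root is a gate. Every gate is a bottom gate or an ancestor of one. By Lemma~\ref{lem:depth}, there are thus at most $(2c-1)\beta$ gates and $c(2c-1)\beta$ tests. By step~7, each $|X_i|$ is at most one plus twice the number of tests.
\end{proof}

So it suffices to make the bottom gates disappear quickly. The difficulty is that when a bottom gate collapses, one of its ancestors may become a bottom gate. We pay for this by giving deeper gates larger weights. Set
\[
L=\lceil\log_2n\rceil,\qquad\lambda=8c^2L .
\]
These two numbers stay fixed during the recursion.

\begin{definition}[Corners]
A \emph{corner} of a reduced state is a tuple $(g,i,p,j,p')$, where $g$ is a bottom gate, $i<j$, and $p$ and $p'$ are active walls of the tests of $g$ on $x_i$ and $x_j$, respectively. Its \emph{weight} is $\lambda^{\mathrm{depth}(g)}$. It is \emph{active} in a subcell if both its walls are. $W(\sigma)$ denotes the total weight of the corners of $\sigma$.
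\end{definition}

By Lemma~\ref{lem:reduced}, a bottom gate has at least one and at most $4\binom c2\leq2c^2$ corners. Hence a reduced state $\sigma$ has $W(\sigma)\geq1$ and size $O(W(\sigma))$. The next lemma is the cutting scheme of \cite{Chan13}, with $c$ consecutive cuts grouped into one round.

\begin{lemma}\label{lem:cut}
Let $\sigma$ be a reduced state of size $s$. In time $O(s\log s)$, its cell $B$ can be partitioned into at most $2^c$ cells, in each of which the active corners of $\sigma$ weigh at most $W(\sigma)/4$.
\end{lemma}
\begin{proof}
For $0\leq k\leq c$, let the \emph{$k$-weight} of a corner $(g,i,p,j,p')$ be its weight times $2^{|\{i,j\}\cap[1,k]|}$. For a subcell $B'$, let $W_k(B')$ be the total $k$-weight of the corners active in $B'$. We build, for $k=0,\dots,c$, a partition into at most $2^k$ cells $B'$ with $W_k(B')\leq W(\sigma)$. For $k=0$, take $B$ itself.

Let $B'$ be a cell of partition $k-1$. Consider the corners that are active in $B'$ and involve $x_k$, and let $M$ be their total $(k-1)$-weight. If $M=0$, keep $B'$. Otherwise let $p$ be a median of their walls on $x_k$, weighted by $(k-1)$-weight. Thus the walls below $p$ weigh at most $M/2$, and so do the walls above $p$. Cut $B'$ at $x_k=p$. In each half $B''$, only walls strictly on that side of $p$ can remain active. Therefore
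\[
W_k(B'')\leq\big(W_{k-1}(B')-M\big)+2\cdot M/2\leq W(\sigma).
\]
The $c$-weight of a corner is four times its weight, which gives the bound. There are $O(s)$ corners, and each median is found by sorting.
\end{proof}

\begin{algorithm}[h]
\caption{$\Cover(B,X,\F)$}
\KwIn{a state $(B,X,\F)$}
\KwOut{$\true$ if $\F$ covers $X$, $\false$ otherwise}
reduce $(B,X,\F)$, and \Return the answer if step~6 gives one\;
partition $B$ as in Lemma~\ref{lem:cut}\;
\ForEach{cell $B'$ of the partition}{
  \lIf{$\Cover(B',X\cap B',\text{a copy of }\F)=\false$}{\Return $\false$}
}
\Return $\true$\;
\end{algorithm}

\begin{lemma}\label{lem:potential}
Let $\sigma$ be the reduced state of a call to $\Cover$, and $\sigma'$ the reduced state of one of its recursive calls. Then
\[
W(\sigma')\leq\frac14\Big(1+\frac1L\Big)W(\sigma).
\]
\end{lemma}
\begin{proof}
Call a bottom gate of $\sigma'$ \emph{old} if it is a bottom gate of $\sigma$, and \emph{new} otherwise.

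In $\sigma$, the children of an old gate are tests on distinct variables. The reduction can only delete some of them. So the corners of old gates are corners of $\sigma$ that are active in the cell of $\sigma'$, and their weights are unchanged. By Lemma~\ref{lem:cut}, they weigh at most $W(\sigma)/4$.

A new gate $g$ has, in $\sigma$, a proper descendant $g^*$ that is a bottom gate of $\sigma$. No bottom gate of $\sigma'$ is an ancestor of another, either in $\sigma'$ or in $\sigma$. Hence $g\mapsto g^*$ is injective. The corners of $g$ weigh at most
\[
2c^2\lambda^{\mathrm{depth}(g)}\leq\frac{2c^2}{\lambda}\,\lambda^{\mathrm{depth}(g^*)}=\frac1{4L}\,\lambda^{\mathrm{depth}(g^*)},
\]
while $g^*$ contributes at least $\lambda^{\mathrm{depth}(g^*)}$ to $W(\sigma)$. So the corners of new gates weigh at most $W(\sigma)/(4L)$.
\end{proof}

\begin{theorem}\label{thm:cover}
Fix $c\geq2$. Whether decomposable formulas over $c$ variables, of total size $n$, cover a given cell can be decided deterministically in time $O(n^{c/2}\log^{c^2}n)$.
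\end{theorem}
\begin{proof}
Tidy the formulas and run $\Cover$ on the initial state. Its answer is correct, because reduction preserves answers and the sets $X\cap B'$ partition $X$. We bound the running time, which also proves termination.

The first reduction takes time $O(n\log n)$. By Lemma~\ref{lem:depth}, the first reduced state has weight at most
\[
W^*=2c^2n\lambda^{2c-2}=O(n\log^{2c-2}n).
\]
By Lemma~\ref{lem:potential}, a reduced state at recursion level $t$ has weight at most $W^*4^{-t}(1+1/L)^t\leq W^*2^{-t}$. Its weight is at least~1, so $t\leq\log_2W^*=O(L)$. It follows that $(1+1/L)^t\leq\gamma$ for a constant $\gamma$ that depends only on $c$. The weight is therefore at most $\gamma W^*4^{-t}$, and in particular $2^t\leq(\gamma W^*)^{1/2}$.

Level $t$ has at most $2^{ct}$ reduced states, each of size $O(W^*4^{-t})$. Partitioning one of them and reducing its at most $2^c$ successors takes time $O(W^*4^{-t}\log n)$. Since $c\geq2$, the level costs
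\[
O\big(W^*\,2^{(c-2)t}\log n\big)=O\big((W^*)^{c/2}\log n\big).
\]
There are $O(\log n)$ levels, so the total is $O(n^{c/2}\log^{c(c-1)+2}n)$. Finally, $c(c-1)+2\leq c^2$.
\end{proof}

Our main result now follows.

\begin{theorem}\label{thm:main}
Fix $c\geq2$. Let $\langle\K,\O,C\sqsubseteq D\rangle\in\PLSO$, where the query has dimension at most $c$ and $C$ has $m$ disjuncts. With the atomic oracle, $\K\cup\O\models C\sqsubseteq D$ can be decided deterministically in time
\begin{equation}\label{fine}
O\big(|C|^2|\K|+|C||D|+m\,|D|^{c/2}\log^{c^2}|D|\big),
\end{equation}
hence within the bound \textup{(\ref{new})}.
\end{theorem}
\begin{proof}
Normalize $C$ by Proposition~\ref{prop:known} and discard the disjuncts $\bot$. The query is entailed iff each remaining disjunct is subsumed by $D$. Lemmas~\ref{lem:plso} and~\ref{lem:size} turn these subsumptions, in total time $O(|C||D|)$, into at most $m$ covering problems of size $O(|D|)$. Solve each of them by Theorem~\ref{thm:cover}.
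\end{proof}

If $\O=\emptyset$, no oracle is needed. Normalization has the same cost \cite[Lemma~4.8]{BIPSS}, and one traversal of the inclusions of $\K$ per node supplies the answers required by Lemma~\ref{lem:plso}. So Theorems~\ref{thm:lower} and~\ref{thm:main} apply to the same problem, and their exponents agree for even~$c$.

\section{Supporting Shared Roles}
\label{sec:shared}

In \PLSO, a vocabulary cannot say anything about the roles used by policies. It cannot state that $\mathsf{backup}\sqsubseteq\mathsf{copy}$, or that a certain kind of process keeps at most one copy. Axioms like these change which constraints of $C$ can match a constraint of $D$. We show that the bound (\ref{fine}) survives them.

\begin{definition}[Forward instances]\label{def:forward}
Let $\K$ be a \PL\ knowledge base, $\O$ a Horn-\SRIQ\ knowledge base, and $q$ a query. The instance $\langle\K,\O,q\rangle$ is \emph{forward} if there is a set $\Gamma$ of role names, containing those of $\K$ and $q$, such that:
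\begin{enumerate}
\item every role inclusion of $\O$ that mentions a name in $\Gamma$ has the form $R\sqsubseteq S$ with $R,S\in\Gamma$;
\item no self restriction in $\O$ mentions a name in $\Gamma$.
\end{enumerate}
\end{definition}

Every instance of \PLSO\ is forward. In general, the roles in $\Gamma$ and their inverses may occur in the existential, universal and number restrictions of $\O$.

The atomic oracle cannot support shared roles \cite[Section~5.5]{BIPSS}, so we use a stronger one, of the kind introduced by Cuenca Grau and Motik \cite{CGM12}. Let $\T$ be $\K\cup\O$ without the axioms $\func(f)$ on concrete properties. For a simple concept $C$, regard the nodes of its tree as fresh individual names. Let the ABox $\A_C$ contain $R(v,w)$ for each $R$-child $w$ of $v$, and $A(v)$ for each conjunct $A$ of $C_v$ that is a concept name or $\bot$. The \emph{ABox oracle} tells whether $\T\cup\A_C$ is consistent, and whether it entails a statement
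\begin{equation}\label{queries}
v\approx w,\qquad R(v,w),\qquad\text{or}\qquad E(v).
\end{equation}
Here $v,w$ are nodes of $C$, $\approx$ is equality, and $E$ is an interval-free subconcept of some $D_j$. The oracle never sees an interval.

\subsection{On the shape of universal models}

Fix a forward instance whose left-hand side $C$ is simple, and suppose that $\T\cup\A_C$ is consistent.

Each terminological axiom of $\T$ is a first-order rule with a connected conjunctive body. The rule adds facts (possibly about fresh elements), equates two elements, or derives a contradiction. For $(\geq k\,S.Z')$, we join the $k$ fresh elements pairwise by an auxiliary predicate, which a further rule forces to be irreflexive. Interpreting this predicate as inequality shows that entailment is unaffected.

We use the standard properties of the \emph{chase} for such rules \cite{DNR08}. Start from the assertions and apply the rules fairly. By consistency, no contradiction is derived. The resulting finite structures, called \emph{stages}, have a direct limit $\U$. It is a model of $\T\cup\A_C$ that maps homomorphically into every model. In particular, a statement (\ref{queries}) is entailed iff it holds in $\U$.

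A \emph{$\Gamma$-path} is a sequence of elements $e_0,\dots,e_k$, with $k\geq0$, in which each pair $(e_{i-1},e_i)$ belongs to some role in $\Gamma$.

\begin{lemma}\label{lem:paths}
For each element $e$ of $\U$, there is at most one $\Gamma$-path from $r^\U$ to $e$.
\end{lemma}
\begin{proof}
Call an element of a stage \emph{local} if it is the image of a node of $C$ or was generated from a local element. Rule bodies are connected and there are no nominals. So no step links or equates a local element with a non-local one.

We claim that at each stage there is a tree on the local elements, each of whose edges is either \emph{neutral} or \emph{oriented} in one direction, such that for local $a,b$:
\begin{itemize}
\item[(i)] if $R(a,b)$ holds with $R\in\Gamma$, then $\{a,b\}$ is an edge oriented from $a$ to $b$;
\item[(ii)] if $P(a,b)$ holds for a simple role name $P\notin\Gamma$, then $a=b$ or $\{a,b\}$ is a neutral edge.
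\end{itemize}
Initially, take the tree of $C$ oriented away from $r$. Consider a step on local elements.

Facts about concept names, the auxiliary predicate, or non-simple roles outside $\Gamma$ do not affect the claim. A self restriction adds a loop on a role outside $\Gamma$, which (ii) allows. A role inclusion that adds a fact about $\Gamma$ has the form $R\sqsubseteq S$ with $R,S\in\Gamma$, so it preserves (i). One that adds a fact about a simple role outside $\Gamma$ has on its left a single simple role whose name is outside $\Gamma$, so it preserves (ii).

An existential or at-least restriction adds leaves. Orient their edges according to the new role facts if the role name is in $\Gamma$, and make them neutral otherwise.

Finally, an at-most restriction or a functionality axiom equates two distinct $S$-successors $b,b'$ of an element $a$. If the name of $S$ is in $\Gamma$, then by (i), $b$ and $b'$ are neighbors of $a$, and both edges point towards $a$ or both point away from it. Identifying $b$ with $b'$ and fusing the two edges gives a tree as required. Otherwise $S$ is simple, and (ii) leaves two cases. Either $b$ and $b'$ are both joined to $a$ by neutral edges, which we fuse. Or one of them is $a$, and we contract a neutral edge, which by (i) carries no fact about $\Gamma$. This proves the claim.

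Two $\Gamma$-paths from $r^\U$ to $e$ involve finitely many facts. So they are the images of two $\Gamma$-paths of some stage that lead from the image of $r$ to a common element. By (i), these follow oriented edges in their direction, hence they never traverse an edge and then return along it. In a tree, two such walks with the same endpoints coincide.
\end{proof}

\subsection{Extending the reasoner to forward instances}

\begin{lemma}\label{lem:forward}
Let $\langle\K,\O,C\sqsubseteq D\rangle$ be forward, with $C$ simple and of dimension at most $c$. With $O(|C|^2+|C||D|)$ queries to the ABox oracle, and in time $O(|C|^2|\K|+|C||D|)$, one can either find that $C$ is unsatisfiable w.r.t.\ $\K\cup\O$, or build a skeleton that is covered iff $\K\cup\O\models C\sqsubseteq D$. The skeleton has $O(|C|)$ nodes and slots, and at most $c$ non-singleton slots.
\end{lemma}
\begin{proof}
If $\T\cup\A_C$ is inconsistent, then $C$ is unsatisfiable. Otherwise, the nodes of the skeleton are the classes of the nodes of $C$ under entailed equality. We identify the class of $v$ with $v^\U$. If $v$ is the parent of $w$ in $C$, let $v^\U$ be the parent of $w^\U$. The branch of $C$ leading to $w$ maps to a $\Gamma$-path from $r^\U$ to $w^\U$. By Lemma~\ref{lem:paths}, this path depends only on $w^\U$, so we obtain a well-defined tree with root $r^\U$.

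Label $(v^\U,w^\U)$ with the roles $R$ of $D$ such that $R(v,w)$ is entailed. Let $\Lambda(v^\U)$ consist of the interval-free $E$ such that $E(v)$ is entailed. Each constraint that is a conjunct of $C_v$ gives a slot of $v^\U$. Whenever $\func(f)\in\K$, merge the $f$-slots of each skeleton node by intersecting their intervals. If some slot has an empty interval, report that $C$ is unsatisfiable. The bounds on size, time and queries are immediate.

\emph{Soundness.} Let $\I\models\K\cup\O$ and $e\in C^\I$. Interpret $r$ as $e$, and the other nodes of $C$ as witnesses of the corresponding restrictions. Then $\I\models\T\cup\A_C$, so each skeleton node $v$ denotes a single element $v^\I$. Each slot $s$ of $v$ has a value $x_s\in I_s$ with $(v^\I,x_s)\in f_s^\I$. For a merged slot, this holds because $f_s$ is functional. In particular, a report of unsatisfiability is correct.

By induction on $E$, if $x$ satisfies $\varphi(v,E)$ then $v^\I\in E^\I$, since the edge labels and the sets $\Lambda(v)$ record entailed statements. So if the skeleton is covered, then $e\in D^\I$.

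\emph{Completeness.} Suppose that $x\in\prod_sI_s$ satisfies no $\varphi(r^\U,D_j)$. Extend $\U$ to $\U_x$ by interpreting each $f$ as the set of pairs $(v,x_s)$ such that $s$ is a slot of $v$ with $f_s=f$. No concrete property occurs in $\T$, and the slots of functional properties have been merged. Hence $\U_x\models\K\cup\O$. Also, $r^\U\in C^{\U_x}$. To show that $r^\U\notin D^{\U_x}$, we prove by induction on $E$ that for each skeleton node $v$,
\[
v\in E^{\U_x}\quad\text{implies that $x$ satisfies }\varphi(v,E).
\]
If $E$ is interval-free, then $E(v)$ holds in $\U$, so it is entailed and $E\in\Lambda(v)$. The cases of constraints and intersections follow directly from the definitions.

Let $E=\exists R.E'$, where $E'$ contains an interval constraint, and let $w\in(E')^{\U_x}$ be an $R$-successor of $v$. Following the restrictions of $E'$ down to that constraint gives a $\Gamma$-path from $w$ to an element $w'$ that has a concrete value. Such an element is a skeleton node. The skeleton branch to $v$, the pair $(v,w)$ and this path form a $\Gamma$-path from $r^\U$ to $w'$. By Lemma~\ref{lem:paths}, it is the skeleton branch to $w'$. So $w$ is a child of $v$ in the skeleton, and $R$ labels $(v,w)$ because $(v,w)\in R^\U$. By the induction hypothesis, $x$ satisfies $\varphi(w,E')$, and hence $\varphi(v,E)$.
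\end{proof}

\begin{theorem}\label{thm:shared}
Fix $c\geq2$. With the ABox oracle, forward instances $\langle\K,\O,C\sqsubseteq D\rangle$ of dimension at most $c$ can be decided deterministically within the bound \textup{(\ref{fine})}. The number of oracle queries is $O(|C|^2+|C||D|)$, independently of $c$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:forward} to each disjunct of $C$. Then apply Lemma~\ref{lem:size} and Theorem~\ref{thm:cover} to each resulting skeleton.
\end{proof}

For lightweight vocabularies the oracle can be eliminated. Let $\mathcal{ELH}^r_\bot$ be $\mathcal{EL}$ with $\bot$, range axioms, and inclusions between role names.

\begin{corollary}
Fix $c\geq2$. Suppose that $\O$ is in $\mathcal{ELH}^r_\bot$ and mentions no role that $\K$ declares functional. Then queries of dimension at most $c$, with $m$ left-hand disjuncts, can be decided without oracles in time
\[
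p(|\K|+|\O|+|q|)+O\big(m\,|D|^{c/2}\log^{c^2}|D|\big),
\]
where the polynomial $p$ does not depend on $c$.
\end{corollary}
\begin{proof}
Put $\O$ in normal form. The instance is forward, with $\Gamma$ the set of all role names. In each disjunct $C'$ of the left-hand side, exhaustively merge sibling restrictions on functional roles. No rule adds facts about these roles, and only functionality axioms equate elements. So these axioms are never triggered in the chase of $\A_{C'}$, and deleting them changes no answer of the oracle. What remains is a knowledge base of $\mathcal{EL}^{++}$ with range axioms and without role chains. There, consistency and instance checking take polynomial time \cite{BBL08}. With nominals, which that logic supports, all the statements (\ref{queries}) are instance checks.
\end{proof}

\subsection{Related results on importing ontologies}

Cuenca Grau and Motik \cite{CGM12} use ABox oracles to import hidden ontologies with shared roles. Unlike them, and following \cite{BIPSS}, we allow axioms of $\K$ to be passed to the oracle. Forest-like universal models are a standard tool for Horn description logics \cite{ORS11}. Lemma~\ref{lem:paths} adds the orientation of the edges, which is what decomposability needs. In \cite[Remark~5.1]{BIPSS}, a restriction on a role of $\O$ is admitted when it can be abbreviated by a concept name defined in $\O$. That method does not apply when an interval occurs inside the restriction, whereas Theorem~\ref{thm:shared} does.

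\subsection{On the restrictions in forward instances}

Forward instances exclude inverses and chains from the inclusions on shared roles. They also exclude self restrictions on those roles, and nominals. Each of these features allows one value to be reached in two different ways, which destroys decomposability. We show that the speed-up is then lost.

\begin{theorem}\label{thm:limits}
Assume the $k$-OV conjecture. Let $c\geq2$ and $\varepsilon>0$, and let $\O$ consist of any one of the axioms
\[
\textup{(a) } R\sqsubseteq R^-,\quad
\textup{(b) } A\sqsubseteq\exists R.\Self,\quad
\textup{(c) } A\sqsubseteq\{o\},\quad
\textup{(d) } S\circ R\sqsubseteq S .
\]
Then $\O\models q$ cannot be decided in time $O(|q|^{c-\varepsilon})$, even if the left-hand side of $q$ is simple, has dimension $c$, and has only $c+2$ interval constraints in all.
\end{theorem}
\begin{proof}
Take an instance of $c$-OV with $N\geq2$ and vectors $\mathbf a_{i,z}$, for $1\leq i\leq c$ and $1\leq z\leq N$. Let $Y_0=\exists f.[0,0]$ and $Y_{c+1}=\exists f.[cN+1,cN+1]$. For $1\leq i\leq c$, let $Y_i=\exists f.[(i-1)N+1,iN]$. Write $\exists R^j$ for $j$ nested restrictions on $R$. Define
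\begin{align*}
G&=Y_0\sqcap\exists R^2.\big(Y_1\sqcap\exists R^2.(\,\cdots\,(Y_c\sqcap\exists R^2.Y_{c+1})\cdots)\big),\\
J_{i,z}&=\exists f.[0,y-1]\sqcap\exists R^2.\exists f.[y+1,cN+1],\qquad\text{where }y=(i-1)N+z.
\end{align*}
Choose $G'$ and $E_{i,z}$ according to the axiom:
\[
\begin{array}{c|cccc}
 & \text{(a)} & \text{(b)} & \text{(c)} & \text{(d)}\\ \hline
G' & G & A\sqcap G & A\sqcap(\exists R.A)\sqcap G & \exists S.G\\
E_{i,z} & \exists R^{2c}.J_{i,z} & \exists R^{2c}.J_{i,z} & \exists R^{2c}.J_{i,z} & \exists S.J_{i,z}
\end{array}
\]
Let $C=G'\sqcap A_1\sqcap\dots\sqcap A_d$ and $D=D_1\sqcup\dots\sqcup D_d$, with $D_t$ as in (\ref{Dt}). The query has size $O(Nd)$. It suffices to show that it is not entailed iff there is an orthogonal choice.

Suppose that, in a model of $\O$, an element $e$ belongs to $C$ but not to $D$. Let $e_0,\dots,e_{c+1}$ be the witnesses of $Y_0,\dots,Y_{c+1}$ in $G$, with values $y_0<\dots<y_{c+1}$. Write $y_i=(i-1)N+z_i$ for $1\leq i\leq c$. In cases (a)--(c), $e=e_0$ lies on a closed $R$-walk of length~2. So it reaches each of $e_0,\dots,e_c$ by an $R$-walk of length exactly $2c$. In case (d), all these elements are $S$-successors of $e$.

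If $z\neq z_i$, then $(i-1)N+z$ lies strictly between $y_j$ and $y_{j+1}$ for some $j\leq c$. Thus $e_j$ belongs to $J_{i,z}$, and $e$ belongs to $E_{i,z}$. As $e$ violates every $D_t$, for each $t$ there is an $i$ with $\mathbf a_{i,z_i}[t]=0$. So the choice $z_1,\dots,z_c$ is orthogonal.

Conversely, let $z_1,\dots,z_c$ be an orthogonal choice. Put $y_0=0$, $y_{c+1}=cN+1$, and $y_i=(i-1)N+z_i$ otherwise. Take an $R$-path with positions $0,\dots,2c+2$. Give position $2j$ the single $f$-value $y_j$, and give odd positions no value. In case (a), add the reverse edges. In cases (b) and (c), add an $R$-loop at position~0, make it the only member of $A$, and let $o$ denote it. In case (d), add $S$-edges from position~0 to all positions. Finally, put position~0 in every $A_t$.

This is a model of $\O$ in which position~0 belongs to $C$. The role $R$ joins only equal or adjacent positions. A position with a value below $y_i$ and one with a value above $y_i$ are at least four steps apart. Hence every $J_{i,z_i}$ is empty, and so is every $E_{i,z_i}$. By orthogonality, every $D_t$ is empty.
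\end{proof}

The ABox oracle would not help on these instances. Here $|C|=O(d)$, the only interval-free subconcepts of the $D_t$ are the $A_t$, and closing $\A_C$ under the axiom gives a finite universal model. So all its answers can be tabulated in time $d^{O(1)}$.

\section{Conclusions}
\label{sec:conclusions}

The formulas that arise from \PL\ subsumption are decomposable, and decomposable formulas can be tested for coverage without examining all combinations of interval pieces. For each fixed $c\geq2$, this lowers the exponent of compliance checking from $c+1$ to $c/2+1$, up to logarithmic factors. Under the $k$-OV conjecture, no smaller exponent is possible for even~$c$.

The method needs only that each concrete value is reached along a unique path. With an ABox oracle, it therefore covers all forward instances, whose vocabularies may constrain the roles of the policies. Under the same conjecture, each feature excluded from these instances can raise the exponent to at least~$c$.

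Some questions remain. For odd $c$, our upper and lower bounds differ by $1/2$ in the exponent. The factor $\log^{c^2}|D|$ comes from discounting weights at every level of a formula, and we do not know whether it can be avoided. Finally, the algorithm has not been implemented. Its constants grow quickly with $c$, so experiments are needed to find the policy sizes at which it overtakes interval splitting.

\end{document}
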